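# Reliable Frequency Identification with Anomalies: A Continuum of Inference Types

Claude

*Autonomous unpublished manuscript*

For behaviorally correct identification of recursive functions without anomalies, frequency and probability are interchangeable, and their power changes only at $1, 1/2, 1/3, \dots$. We show that both facts fail when hypotheses may have up to $a$ anomalies, for any fixed finite $a\ge 1$. If $0<p\le 1/26$ or $3/10<p\le 5/16$, then frequency $p$ is strictly more powerful than every larger frequency, and strictly more powerful than probability $p$. The separating classes can be identified by machines that are reliable on all total functions. Hence the same separations hold for reliable frequency identification and one-sided error probabilistic inference. We also solve two problems on reliable identification posed by Kinber and Zeugmann.

## 1. INTRODUCTION

An inductive inference machine reads the values of a recursive function and conjectures programs for it. In behaviorally correct (BC) identification, almost all conjectures must compute the function (Barzdin, 1974). In $\mathrm{BC}^a$-identification, each of them may be wrong or undefined at up to $a$ arguments (Case and Smith, 1983).

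The demand for success can be weakened in two ways. A deterministic machine may be asked for good conjectures only with *frequency* $p$, or a coin-flipping machine may be asked to succeed only with *probability* $p$. Without anomalies the effect is fully understood. Podnieks (1974, 1975) proved that all frequencies in $(1/(n+1),1/n]$ have the same power. Pitt (1989) proved that this is also the power of probability $1/n$, and of teams of $n$ machines.

Kinber and Zeugmann (1991) combined these ideas with the reliability of Blum and Blum (1975) and Minicozzi (1976). Their machines must give infinitely many error messages on any function they fail to identify. They showed that reliable frequency identification coincides with one-sided error probabilistic inference, and that its hierarchy has the same discrete breakpoints. They also introduced reliable $\mathrm{BC}^a$-identification, leaving open whether its power grows with $a$.

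We ask whether the coincidence and the discreteness survive when anomalies are allowed. A single anomaly destroys both. Put

$$J=\Big\{p \;:\; \tfrac{16}{5}k+l\le \tfrac1p<\tfrac{10}{3}k+l \text{ for some integers } k\ge1,\ l\ge0\Big\}.$$

Taking $k=1$, $4$, and $8$, one sees that $J$ contains $(3/10,5/16]$, all $1/n$ with $n\ge13$, and the whole interval $(0,1/26]$. Our main result, Theorem 3, says the following for every finite $a\ge1$ and every $p\in J$, with or without reliability.

1. $\mathrm{BC}^a$-identification with frequency $p$ is strictly more powerful than with any larger frequency. There are thus continuum many frequency types.
2. It is strictly more powerful than $\mathrm{BC}^a$-identification with probability $p$.

Departures from the pattern $1,1/2,1/3,\dots$ are known in other models. Vīksna (1996) found them for probabilistic identification up to null sets of certain measures. Identification with a single conjecture has accumulating breakpoints (cf. Ambainis, 2001), although in its Popperian version they are well ordered and hence countable (Ambainis, 2008). We know of no earlier separation of frequency from probability, and no earlier dense frequency hierarchy, for identification of functions with boundedly many anomalies.

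The proof exploits the difference between wrong values and undefined ones. Probabilistic machines can dispense with undefined values (Section 3.1). A frequency machine can profit from them, by distributing them among its hypotheses and moving them about. We make an opponent do this again and again, in such a way that an arbitrarily small disadvantage accumulates (Section 3.2). Movable undefined values go back to Case and Smith (1983), and priority arguments against teams appear in Daley (1983) and Kinber and Zeugmann (1991). The accumulation is driven by the rotation sequences of Morse and Hedlund (1940).

Section 3.3 derives the main result and answers two questions of Kinber and Zeugmann. The reliable $\mathrm{BC}^a$ hierarchy is proper. Moreover, at every frequency $1/n$, reliability on all total functions is more restrictive than reliability on the recursive ones.

## 2. BASIC DEFINITIONS AND NOTATIONS

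For recursion theory we refer to Rogers (1967). We write $\mathbb{TF}$ for the total functions on $\mathbb N$ and $\mathbb R$ for the recursive ones. Throughout, $\mathbb R\subseteq\mathfrak M\subseteq\mathbb{TF}$, $a\in\mathbb N$, and $p,q\in(0,1]$. The symbol $\subset$ denotes proper inclusion.

A *string* $\sigma$ is a finite sequence of natural numbers. Its *places* are $0,\dots,|\sigma|-1$. The initial segment of length $t$ of a function or string $f$ is $f[t]$. A program is *$a$-correct* for $f$ if it outputs $f(y)$ on all but at most $a$ arguments $y$.

An inductive inference machine (IIM) is a total recursive map from strings to programs. Any partial recursive $N$ can be regarded as an IIM: replace $N(\sigma)$ by a program that first computes $N(\sigma)$ and then runs it.

DEFINITION 1. An IIM $N$ *$\mathrm{BC}^a$-identifies* $f$ if $N(f[s])$ is $a$-correct for $f$ for almost all $s$. It does so *with frequency $p$* if
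$$\liminf_{t\to\infty}\frac{\operatorname{card}\{s: 1\le s\le t,\ N(f[s])\text{ is $a$-correct for }f\}}{t}\ge p .$$

The collections of classes $U\subseteq\mathbb R$ identifiable in these senses by one machine are $\mathrm{BC}^a$ and $\mathrm{BC}^a_{\rm freq}(p)$. If only *total* $a$-correct programs are counted in the frequency, we obtain $\mathrm{TBC}^a_{\rm freq}(p)$.

DEFINITION 2. A *probabilistic IIM* may flip a coin, and halts on every string for every sequence of flips. We have $U\in\mathrm{BC}^a_{\rm prob}(p)$ if some such machine $\mathrm{BC}^a$-identifies each $f\in U$ with probability at least $p$.

DEFINITION 3. Allow a machine to attach an *error message* to any hypothesis. It identifies $U\subseteq\mathbb R$ *reliably on* $\mathfrak M$, in one of the above senses, if

(1) it gives only finitely many error messages on each $f\in U$, and

(2) it identifies, in that sense, every $g\in\mathfrak M$ on which it gives only finitely many.

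For a probabilistic machine we also require that, on each $g\in\mathfrak M$, the finiteness of the number of error messages does not depend on the coin.

The resulting types are $\mathfrak M\text{-}\mathrm{RBC}^a$, $\mathfrak M\text{-}\mathrm{RBC}^a_{\rm freq}(p)$, and the one-sided error type $\mathfrak M\text{-}\mathrm{RBC}^a_{\rm prob}(p)$. The index $a=0$ is omitted. These definitions follow Kinber and Zeugmann (1991), who considered the last two for $a=0$. Their type $\mathfrak M\text{-}\mathrm{REX}_{\rm freq}(p)$ requires in addition that one fixed correct program occur with frequency $p$.

## 3. RESULTS

### 3.1. *Probabilistic Inference and Total Hypotheses*

We first note that a frequency machine may be specified by lists of programs. Lists may contain repetitions.

LEMMA 1. *Suppose a nonempty finite list $L(\sigma)$ of programs is computable from each nonempty string $\sigma$. There is an IIM such that, for every $f$ and every set $G$ of programs, the lower density of its hypotheses on $f$ that lie in $G$ is at least the limit inferior of the proportion of $L(f[s])$ that lies in $G$.*

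*Proof.* Starting with $s=1$, the machine passes repeatedly through $L(f[s])$, outputting one program per input value. It switches to $L(f[s+1])$ at the end of a pass, as soon as it has read $f[s+1]$ and has made at least $s\,|L(f[s+1])|$ outputs in all. Each list is used only finitely often, and the unfinished pass is a vanishing fraction of the output. Q.E.D.

The next lemma removes undefined values. It lets an old hypothesis disagree with the values already produced as often as it has been caught in error.

LEMMA 2. *From a string $\sigma$ of length $t$ and programs $h_1,\dots,h_t$ one can compute a program $\pi(\sigma,h_1,\dots,h_t)$ with the following property. If almost all of $h_1,h_2,\dots$ are $a$-correct for $f$, then $\pi(f[t],h_1,\dots,h_t)$ is total and $a$-correct for $f$ for almost all $t$.*

*Proof.* Let $c_s$ be the number of $y<t$ on which $h_s$ outputs a value other than $\sigma(y)$ within $t$ steps. Discard each $s$ with $c_s>a$.

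The new program builds the sequence $\eta$ of its values, beginning with $\eta=\sigma$. To extend $\eta$, it searches for an undiscarded $s$ such that $h_s$ halts on $t,\dots,|\eta|$ and differs from $\eta$ at no more than $c_s$ of the places $t,\dots,|\eta|-1$. It then appends the value of $h_s$ at $|\eta|$.

Let $w_s$ be the number of arguments on which $h_s$ halts with a value different from that of $f$, and let $\lambda=\limsup_s w_s\le a$. Choose $s_0$ so that $h_s$ is $a$-correct and $w_s\le\lambda$ for all $s\ge s_0$. Choose $s_1\ge s_0$ with $w_{s_1}=\lambda$. For $\sigma=f[t]$ with $t$ large, the following hold:

- $c_{s_1}=\lambda$, and $h_{s_1}$ computes $f$ on all $y\ge t$;
- each $s<s_0$ is discarded, or else $h_s$ outputs no wrong value on any $y\ge t$.

We show by induction that $\eta$ has at most $\lambda$ errors. Under this hypothesis the next search ends, since $s_1$ qualifies. If the appended value is wrong, it comes from some $s\ge s_0$. The number of errors of the extended string is then at most $c_s$ plus the number of errors of $h_s$ on $t,\dots,|\eta|$. This sum is at most $w_s\le\lambda$. Q.E.D.

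THEOREM 1. $\mathrm{BC}^a_{\rm prob}(p)\subseteq\mathrm{TBC}^a_{\rm freq}(p)$ *and* $\mathfrak M\text{-}\mathrm{RBC}^a_{\rm prob}(p)\subseteq\mathfrak M\text{-}\mathrm{RBC}^a_{\rm freq}(p)$.

*Proof.* By König's lemma, we can compute a bound on the number of flips that a probabilistic IIM uses on the initial segments of $\sigma$. For each sequence of that many flips, apply Lemma 2 to the resulting hypotheses. Let $L(\sigma)$ list the programs obtained.

If the machine identifies $f$ with probability at least $p$, Fatou's lemma shows that the proportion of total $a$-correct programs in $L(f[s])$ has limit inferior at least $p$. Now apply Lemma 1. For the second inclusion, also copy the error messages produced on one fixed recursive sequence of flips. Q.E.D.

### 3.2. *The Separating Classes*

THEOREM 2. *Let $k,l\in\mathbb N$ with $k+l\ge1$, and assume $a\ge1$ if $k\ge1$. Put $r(\gamma)=k(3+\gamma)+l$. For every rational $\delta\in[1/5,1/3)$ there is a class $Q$ such that*

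(1) $Q\in\mathbb{TF}\text{-}\mathrm{RBC}^a_{\rm freq}(1/r(\delta))$;

(2) $Q\notin\mathrm{BC}^a_{\rm freq}(q)$ *for all* $q>1/r(\delta)$;

(3) $Q\notin\mathrm{TBC}^a_{\rm freq}(q)$ *for all* $q>1/r(1/3)$.

*Proof.* We first construct one function against each opponent. We then define $Q$, and finally describe a machine that identifies it. Put
$$\theta=1-3\delta,\qquad \beta=\frac{5\delta-1}{\theta}\ge0,\qquad n_j=\lfloor (j+1)\beta\rfloor-\lfloor j\beta\rfloor,\qquad \xi_j=j\beta-\lfloor j\beta\rfloor .$$
Note that
$$(1+\beta)\theta=2\delta. \tag{i}$$

**The construction.** Let every number $e$ effectively code an IIM $N$, a rational $\gamma>0$, and a *mode*, so that all admissible triples occur. In *partial mode* we require $\gamma<\delta$. In *total mode* we require $\gamma<1/3$.

There are $k$ *long phases*, each with *ranks* $0,\dots,5$. They are followed by $l$ *short phases*, each with rank 5 only. The $6k+l$ ranks are ordered first by phase and then by number. When the phase is understood, we name a rank by its number.

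Construction $e$ maintains a string $\rho$, initially $(e)$, and finitely many pending *attacks*, each of which has a rank. The string is altered only by appending blocks of zeros and by *flipping* places from 0 to 1. We use the following terms.

- An attack created when $|\rho|=t$ has the $t$ *targets* $N(\rho[1]),\dots,N(\rho[t])$, counted with multiplicity. Its *quota* is $u=\lfloor t/r(\gamma)\rfloor+1$.
- The attack *asks a question* by appending to $\rho$ a block of at least $(a+1)(t+3)$ zeros. The *question* is the whole resulting string. Its rank is the present rank of the attack.
- A *gap* of a target is a place $y$ of the attack's latest question $\tau$ at which the target does not output $\tau(y)$ within $|\rho|$ steps. Here $\rho$ is the current string, so the time allowed grows from stage to stage.
- An *answer* is a set of exactly $u$ targets, each with at most $a$ gaps. In total mode, these targets must also halt within $|\rho|$ steps on every place of $\tau$.

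Each stage proceeds as follows.

> If some pending attack below the last rank has an answer, the oldest such attack *moves* by the rules below, using its first answer in some fixed order. Otherwise a new attack of the lowest rank is created. In either case, all attacks whose rank is lower than the new rank of the acting attack are cancelled. The acting attack then asks a question.

An attack will flip places only in its own blocks. Its rank never decreases, and it increases whenever the attack flips a place. This has a useful consequence:

$(*)$ *A move that flips a place of an earlier question of rank $x$ takes the mover to a rank above $x$.*

Indeed, the mover existed when that question was asked, and it was not cancelled. So its rank was already at least $x$. In particular, as long as an attack is pending, no other attack flips a place of its latest question.

**The moves.** Let $T$ be the answer used in a move. To *hit with $s$* is to flip $s$ places of the attack's latest block at which all members of $T$ have been seen to output 0. To *clear* is to flip $a+1$ zeros of the attack's first block in the present phase, at which all members of all its answers in this phase have been seen to output 0.

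Such places exist for $s\le a+1$. Each target concerned rules out at most $a$ zeros of the block, and at most $2a+1$ of its places have been flipped before.

A *wound* of a target is a place flipped by the attack at which the target outputs 0. A target with more than $a$ wounds is *dead*. It belongs to no later answer.

*Rank 0.* Set $T_0=T$ and hit with $a$. Go to rank 1, with $j=0$ and $K_0=\emptyset$.

*Rank 1.* The questions of this rank are numbered $j=0,1,\dots$. The block of question $j$ is made long enough to contain designated, pairwise disjoint *groups* of $a$ places each:
$$Y_j,\quad Y_j',\quad X_{j+1},\quad Z_{j,i},\ Z'_{j,i}\ \ (1\le i\le n_j),$$
and also $X_0$ if $j=0$. The *threats* of question $j$ are the sets
$$X_j\cup Y_j,\qquad X_j\cup Y'_j,\qquad Z_{j,i}\cup Z'_{j,i}\ \ (1\le i\le n_j).$$
For a threat $F$, let $H(F)$ be the set of members of $T$ that have exactly $a$ gaps, all in $F$. Let $W(F)=T_0\cup T\cup K_j$ if $X_j\subseteq F$, and $W(F)=T_0\cup T$ otherwise. Use the first applicable rule.

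(a) If $|T\cap T_0|\ge\gamma u$, hit with $a$ and go to rank 2.

(b) If some threat $F$ satisfies $|W(F)|-|H(F)|\ge(1+2\gamma)u$, flip all of $F$. Record $H=H(F)$ and $W=W(F)$, and go to rank 3.

(c) Let $K_{j+1}$ be the union of the sets $H(F)$. Increase $j$ and stay at rank 1.

*Rank 2.* Hit with $a+1$ and go to rank 4.

*Rank 3.* If $|T\cap W|\ge\gamma u+|H|$, hit with $a$ and go to rank 4. Otherwise clear and go to rank 5.

*Rank 4.* Hit with $a+1$ and go to rank 5.

*Rank 5.* Clear and go to the first rank of the next phase.

*Claim 1.* Every attack moves only finitely often.

Otherwise, in some phase, it applies (c) for all $j$. Since (a) fails, $|T_0\cup T|>(2-\gamma)u$. Since (b) also fails, every threat satisfies
$$|H(F)|>(1-3\gamma)u>0. \tag{ii}$$

In total mode, gaps are wrong values, and so they persist. The sets $X_j\cup Y_j$ are pairwise disjoint. Hence the nonempty sets $H(X_j\cup Y_j)$, $j\in\mathbb N$, are pairwise disjoint. This is impossible with finitely many targets.

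Now consider partial mode, and fix $j$. Let $I=H(X_j\cup Y_j)\cap H(X_j\cup Y'_j)$. The gaps of a member of $I$ are exactly the places of $X_j$. A member of $K_j$ had no gap in $X_j$ at the preceding question, so $I\cap K_j=\emptyset$. Members of $T_0$ have wounds outside all threats, so they belong to no set $H(F)$.

Thus $T_0$, $K_j$, and $I$ are disjoint subsets of $W(X_j\cup Y_j)$. The failure of (b) gives
$$|H(X_j\cup Y_j)|>|K_j|+|I|-2\gamma u .$$
Apart from the overlap $I$, the sets $H(F)$ of question $j$ are pairwise disjoint. Applying (ii) to the other $1+n_j$ threats, we obtain
$$|K_{j+1}|>|K_j|+\big((1+n_j)(1-3\gamma)-2\gamma\big)u .$$
The $n_j$ have mean $\beta$. By (i) and $\gamma<\delta$, we have $(1+\beta)(1-3\gamma)-2\gamma>0$. Hence $|K_j|\to\infty$, contradicting $|K_j|\le u$. This proves the claim.

*Claim 2.* A pending attack of the last rank never has an answer.

We first show that when an attack enters rank 5 of a long phase, at least $(2+\gamma)u$ members of its answers in that phase are dead. Deaths caused by different moves can be added, because answers contain no dead targets.

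Suppose (a) was used. It kills $T\cap T_0$, whose members receive $2a>a$ wounds in all. The moves at ranks 2 and 4 kill $u$ further targets each. The total is at least $(2+\gamma)u$.

Suppose (b) was used. It kills the $u-|H|$ members of $T\setminus H$, and it leaves every member of $W$ with at least $a$ wounds. Let $T'$ be the answer at rank 3.

- If $|T'\cap W|\ge\gamma u+|H|$, the hit kills $T'\cap W$, and the move at rank 4 kills $u$ more targets. The total is at least $(2+\gamma)u$.
- Otherwise all of $W\cup T'$ is dead after the clearing, and
$$|W\cup T'|>|W|+u-\gamma u-|H|\ge(2+\gamma)u .$$

Including the answer at rank 5, a long phase therefore uses at least $(3+\gamma)u$ targets. A short phase uses $u$. Different phases use different targets, because of the clearing between them. An answer at the last rank would thus require at least $r(\gamma)u>t$ targets. This proves the claim.

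Every place is flipped at most once, so $\rho$ converges to a total function $f_e$. Let $x^*$ be the largest rank of which infinitely many questions are asked.

*Claim 3.* The function $f_e$ is recursive. For infinitely many $t$, at most $t/r(\gamma)$ of the first $t$ hypotheses of $N$ on $f_e$ are $a$-correct (in total mode: total and $a$-correct).

From some stage on, no question has rank above $x^*$. By $(*)$, all later questions of rank $x^*$ are initial segments of $f_e$. Hence $f_e$ is recursive.

By Claim 1, infinitely many attacks ask such questions. None of these attacks is ever cancelled, and each has a last question. That question never has an answer. At the last rank this is Claim 2. At any other rank, an answer would persist, and the attack would move once the older attacks had stopped moving.

So fewer than $u$ targets of such an attack are $a$-correct for $f_e$ (in total mode: total and $a$-correct). Its targets are the first $t$ hypotheses of $N$ on $f_e$, and different attacks have different $t$. This proves the claim.

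**The class.** The places of a given question can later be flipped only by attacks that were pending when it was asked. When one of these moves to rank $x$, all of them below $x$ are cancelled. The ranks reached by successive flipping moves of these attacks therefore increase strictly. So every question differs from $f_e$ in at most $\Delta=(2a+1)(6k+l)$ places. Define
$$Q=\{g\in\mathbb{TF}:\text{ every question of construction $g(0)$ differs from $g$ in at most $\Delta$ places}\}.$$

Each $f_e$ belongs to $Q$. Each $g\in Q$ differs from $f_{g(0)}$ in at most $\Delta$ places, so $Q\subseteq\mathbb R$. Assertions (2) and (3) follow from Claim 3 by taking $\gamma$ close enough to $\delta$ and to $1/3$, respectively.

Our machine gives an error message on $\sigma$ when some question of construction $\sigma(0)$, of length at most $|\sigma|$, differs from $\sigma$ in more than $\Delta$ places. It thus gives no error messages on members of $Q$, and infinitely many on every other total function. It remains to identify $Q$ with frequency $1/r(\delta)$.

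**The identifying machine.** Fix a nonempty string $\sigma$ and simulate construction $\sigma(0)$. A question is *visible* if it is longer than $\sigma$ and no earlier question longer than $\sigma$ has a larger rank. A rank is visible if some question of that rank is. An attack *ends* a visible rank $x$ if it moves from $x$ to a larger rank and thereby asks the first visible question of rank above $x$.

*Claim 4.* A place $y\ge|\sigma|$ of a visible question $\tau$ of rank $x$ can later be flipped only by an attack that ends $x$. The flip occurs either in the move that ends $x$ or in a later clearing in the same phase.

Consider the attack that flips $y$. It appended $y$ itself, so when $\tau$ was asked, its latest question was longer than $\sigma$. Since $\tau$ is visible, the attack then had rank at most $x$. Since it was not cancelled, its rank was exactly $x$.

It must ask the next question of rank above $x$ itself, or that question would cancel it. So it ends $x$. Apart from clearings in the same phase, its later moves affect only blocks appended from then on. This proves the claim.

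Since $\beta$ is rational, there is an $m\ge1$ for which $m\delta$ and all $m\theta\xi_j$ are integers. We define a list $L(\sigma)$ of $m\,r(\delta)$ programs.

Each program agrees with $\sigma$ below $|\sigma|$ and *serves* at certain visible questions. When it serves, it copies the question at all places where it is still undefined, except for a group that it has been told to leave open.

Each phase has its own programs. A short phase has $m$ programs, which serve at all its visible questions. A long phase has $(3+\delta)m$ programs, divided into seven sets:

| Set | $A_1$ | $A_2$ | $B$ | $C$ | $D_1$ | $D_2$ | $E$ |
|---|---|---|---|---|---|---|---|
| Size$/m$ | $\delta$ | $1-2\delta$ | $\delta$ | $1-\delta$ | $\delta$ | $\delta$ | $1$ |

Write $A=A_1\cup A_2$ and $D=D_1\cup D_2$. If rank 0 of the phase is visible and some attack ends it, call that attack the *home attack*.

Groups are left open only by programs in $C$, only at rank 1, and only if there is a home attack. All rank 1 questions of the home attack in this phase are visible. At its question $j$, each program in $C$ is assigned one group:

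- the $m\theta\xi_j$ programs already assigned $X_j$ keep it (note that $\xi_0=0$);
- $m\theta(1-\xi_j)$ programs get $Y_j$, and equally many get $Y'_j$;
- for each $i$, $m\theta$ programs get $Z_{j,i}$;
- $m\theta\xi_{j+1}$ programs get $X_{j+1}$.

By (i), this uses exactly
$$m\theta(2-\xi_j+n_j+\xi_{j+1})=m\theta(2+\beta)=m(1-\delta)$$
programs. While serving at rank 1, a program leaves its currently assigned group open and fills in any group it has given up. For each threat $F$ of question $j$, exactly $m\theta$ programs leave one of the two groups of $F$ open. Call their set $C_F$.

The phase is *exceptional* if the home attack ends rank 1 by flipping a threat $F$. Otherwise it is *ordinary*. This is known by the time a visible question of rank above 1 appears. The following programs serve.

| Rank | Ordinary phase | Exceptional phase |
|---|---|---|
| 0 | $A\cup B$ | $A\cup B$ |
| 1 | $B\cup C$ | $B\cup C$ |
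| 2 | $C\cup D_1$ | not visible |
| 3 | $E$ | $C_F\cup A_1\cup D$ |
| 4 | $E$ | $A_2\cup D$ |
| 5 | $A\cup D_2$ | $E$ |

Every set in the table has exactly $m$ members.

*Claim 5.* Let $g\in Q$. For all sufficiently long initial segments $\sigma$ of $g$, at least $m$ programs of $L(\sigma)$ are $a$-correct for $g$.

Let $e=g(0)$. Take $\sigma$ so long that $g$ and $f_e$ agree from $|\sigma|$ on, and no question longer than $\sigma$ has rank above $x^*$. We show that the $m$ programs serving at $x^*$ are $a$-correct.

These programs serve infinitely often. They are therefore defined everywhere, except possibly on a group that stays open. A copied value is wrong only if its place is flipped afterwards. No attack ends $x^*$, so by Claim 4 the values copied at $x^*$ are right. This settles the case of a short phase.

Suppose $x^*$ lies in a long phase. A clearing in that phase can affect copied values only if it is a move from rank 3 to rank 5, which requires $x^*=5$. Apart from such clearings, Claim 4 and the rules give these bounds:

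- serving at rank 0 causes at most $a$ wrong values;
- serving at rank 1 causes at most $a$ if rank 2 is visible;
- serving at rank 1 in an exceptional phase causes at most $a$ for a member of $C_F$;
- serving at rank 3 causes at most $a$ if rank 4 is visible.

*Case 1: $x^*\le1$.* Members of $A\cup B$ that serve at $x^*$ have at most $a$ wrong values and leave nothing open. If $x^*=1$, members of $C$ have no wrong values. By Claim 1, each of them finally leaves at most one group open.

*Case 2: $x^*=2$.* Members of $C$ have at most $a$ wrong values and fill in their open groups. Members of $D_1$ have none.

*Case 3: $x^*\in\{3,4\}$.* In an ordinary phase, $E$ can have served earlier only at rank 3. In an exceptional phase, $A$ has served earlier only at rank 0, $C_F$ only at rank 1, and $D$ at most at rank 3. So each serving program has at most $a$ wrong values.

*Case 4: $x^*=5$.* In an exceptional phase, $E$ has not served before. In an ordinary phase, $D_2$ has not served before, and $A$ has served at most at rank 0. By Claim 4, only the home attack can spoil values copied at rank 0. To clear, it would first have to reach rank 3 by flipping a threat. That move would end rank 1, since any earlier visible question above rank 1 would have cancelled it, and the phase would be exceptional. Hence members of $A$ have at most $a$ wrong values.

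This proves the claim. Assertion (1) now follows from Lemma 1. Q.E.D.

### 3.3. *Hierarchy Results*

Recall the set $J$ from the Introduction, which contains $(0,1/26]\cup(3/10,5/16]$.

THEOREM 3. *Let $a\ge1$ be finite, let $p\in J$, and let $\mathbb R\subseteq\mathfrak M\subseteq\mathbb{TF}$.*

(1) *For every $q>p$,*
$$\mathrm{BC}^a_{\rm freq}(q)\subset\mathrm{BC}^a_{\rm freq}(p)\quad\text{and}\quad\mathfrak M\text{-}\mathrm{RBC}^a_{\rm freq}(q)\subset\mathfrak M\text{-}\mathrm{RBC}^a_{\rm freq}(p).$$

(2) *We have*
$$\mathrm{BC}^a_{\rm prob}(p)\subset\mathrm{BC}^a_{\rm freq}(p)\quad\text{and}\quad\mathfrak M\text{-}\mathrm{RBC}^a_{\rm prob}(p)\subset\mathfrak M\text{-}\mathrm{RBC}^a_{\rm freq}(p).$$

*Proof.* The inclusions in (1) hold by definition, and those in (2) by Theorem 1. For properness, choose $k\ge1$ and $l$ with $r(1/5)\le1/p<r(1/3)$. Given $q>p$, choose a rational $\delta\in[1/5,1/3)$ with $1/q<r(\delta)\le1/p$.

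The class $Q$ of Theorem 2 lies in $\mathbb{TF}\text{-}\mathrm{RBC}^a_{\rm freq}(p)$, and hence in every right-hand side. It lies neither in $\mathrm{BC}^a_{\rm freq}(q)$ nor in $\mathrm{TBC}^a_{\rm freq}(p)$. By Theorem 1, it lies in no left-hand side. Q.E.D.

In particular, Corollary 3 of Kinber and Zeugmann (1991), which equates one-sided error probability $1/n$ with reliable frequency $1/n$, fails with $a\ge1$ anomalies for every $n\ge13$.

Using short phases alone, we can settle their question about the reliable anomaly hierarchy. For anomaly and team hierarchies without reliability, see Case and Smith (1983) and Daley (1983).

THEOREM 4. *For all $a\ge0$, $l\ge2$, and $q>1/l$,*
$$\mathbb{TF}\text{-}\mathrm{RBC}^{(l-1)(a+1)}\not\subseteq\mathrm{BC}^a_{\rm freq}(q).$$
*Consequently $\mathfrak M\text{-}\mathrm{RBC}^a\subset\mathfrak M\text{-}\mathrm{RBC}^{a+1}$ whenever $\mathbb R\subseteq\mathfrak M\subseteq\mathbb{TF}$.*

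*Proof.* Take the class $Q$ of Theorem 2 for $k=0$, with the same error messages. On $\sigma$, output one program that serves at every visible question. By Claim 4, each rank other than the last causes at most $a+1$ wrong values, and the last causes none. On long initial segments of any $g\in Q$, this program is therefore $(l-1)(a+1)$-correct. For the consequence, take $l=2$ and $q=1$. Q.E.D.

Kinber and Zeugmann also asked whether reliability on $\mathbb R$ and on $\mathbb{TF}$ differ at frequency $1/n$ for $n\ge2$. A short, separate argument shows that they do.

THEOREM 5. *There is a class $U\in\mathbb R\text{-}\mathrm{REX}_{\rm freq}(1)$ that belongs to $\mathbb{TF}\text{-}\mathrm{RBC}^a_{\rm freq}(p)$ for no $a$ and $p$. Hence, for all $a$ and $p$,*
$$\mathbb{TF}\text{-}\mathrm{REX}_{\rm freq}(p)\subset\mathbb R\text{-}\mathrm{REX}_{\rm freq}(p)\quad\text{and}\quad\mathbb{TF}\text{-}\mathrm{RBC}^a_{\rm freq}(p)\subset\mathbb R\text{-}\mathrm{RBC}^a_{\rm freq}(p).$$

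*Proof.* By a classical result of Kleene, there is an infinite recursive binary tree $\mathcal T$ with no recursive infinite path (cf. Odifreddi, 1989). Enumerate all machines with error messages, including the partial ones.

For machine $e$, put $\sigma_0=(e)$. Given $\sigma_i$, search for a nonempty $\tau\in\mathcal T$ such that the machine gives an error message on $\sigma_i\tau$. If one is found after $s$ steps, let $\sigma_{i+1}$ be $\sigma_i\tau$ followed by the value $s+2$.

Call a string beginning with $e$ *legal* if it has the form $\sigma_i\tau$ with $\tau\in\mathcal T$. Legality is decidable, because the values $s+2$ bound the searches. Let $U$ consist of the recursive functions all of whose nonempty initial segments are legal.

A member of $U$ cannot end in a path through $\mathcal T$. It therefore equals $\bigcup_i\sigma_i$, and a program for it can be computed from its first value. Output this program, with an error message on every illegal string. This shows $U\in\mathbb R\text{-}\mathrm{REX}_{\rm freq}(1)$.

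Suppose machine $e$ is reliable on $\mathbb{TF}$. Then it gives infinitely many error messages on $\sigma_i$ followed by any path through $\mathcal T$, since that function is not recursive. So every search succeeds. The machine then gives infinitely many error messages on $\bigcup_i\sigma_i\in U$, and does not identify $U$ reliably. Q.E.D.

### 3.4. *Conclusions and Open Problems*

The discreteness of the BC frequency hierarchy, and its agreement with the probabilistic one, depend on hypotheses being exactly correct. With any positive finite number of anomalies, every sufficiently small frequency defines its own type, even under reliability on all total functions. Undefined values are essential to our examples: by Theorem 2(3), they cannot be identified at the same frequency with total hypotheses.

We have not determined the hierarchy outside $J$, and we do not expect the constant $1/26$ to be optimal. Three questions remain.

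1. For given $a$, what is the largest $p_a$ such that all frequencies in $(0,p_a]$ have different power?
2. Is the inclusion $\mathrm{BC}^a_{\rm freq}(p)\subseteq\mathrm{BC}^b_{\rm freq}(q)$ decidable from $a$, $b$, and rational $p$, $q$?
3. How large can the advantage of frequency over probability be? For $a,k\ge1$, Theorems 1 and 2 show that frequency $5/(16k)$ is not matched by any probability above $3/(10k)$. This is a ratio of $25/24$.

## SUMMARY

For finite $a\ge1$, $p\in J$, $q>p$, and $\mathbb R\subseteq\mathfrak M\subseteq\mathbb{TF}$:

$$\mathfrak M\text{-}\mathrm{RBC}^a_{\rm freq}(q)\ \subset\ \mathfrak M\text{-}\mathrm{RBC}^a_{\rm freq}(p)\ \supset\ \mathfrak M\text{-}\mathrm{RBC}^a_{\rm prob}(p),$$

$$\mathrm{BC}^a_{\rm freq}(q)\ \subset\ \mathrm{BC}^a_{\rm freq}(p)\ \supset\ \mathrm{TBC}^a_{\rm freq}(p)\ \supseteq\ \mathrm{BC}^a_{\rm prob}(p).$$

## REFERENCES

AMBAINIS, A. (2001), Probabilistic inductive inference: A survey, *Theoret. Comput. Sci.* **264**, 155–167; arXiv:cs/9902026.

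AMBAINIS, A. (2008), Probabilistic and team PFIN-type learning: General properties, *J. Comput. System Sci.* **74**, 457–489; arXiv:cs/0504001.

BARZDIN, YA. M. (1974), Two theorems on the limiting synthesis of functions, *in* "Theory of Algorithms and Programs I," pp. 82–88, Latvian State University.

BLUM, L., AND BLUM, M. (1975), Toward a mathematical theory of inductive inference, *Inform. and Control* **28**, 125–155.

CASE, J., AND SMITH, C. H. (1983), Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* **25**, 193–220.

DALEY, R. (1983), On the error correcting power of pluralism in BC-type inductive inference, *Theoret. Comput. Sci.* **24**, 95–104.

KINBER, E., AND ZEUGMANN, T. (1991), One-sided error probabilistic inductive inference and reliable frequency identification, *Inform. and Comput.* **92**, 253–284.

MINICOZZI, E. (1976), Some natural properties of strong-identification in inductive inference, *Theoret. Comput. Sci.* **2**, 345–360.

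MORSE, M., AND HEDLUND, G. A. (1940), Symbolic dynamics II. Sturmian trajectories, *Amer. J. Math.* **62**, 1–42.

ODIFREDDI, P. (1989), "Classical Recursion Theory," North-Holland, Amsterdam.

PITT, L. (1989), Probabilistic inductive inference, *J. Assoc. Comput. Mach.* **36**, 383–433.

PODNIEKS, K. M. (1974, 1975), Comparing various concepts of function prediction and program synthesis I, II, *in* "Theory of Algorithms and Programs," Latvian State University.

ROGERS, H., JR. (1967), "Theory of Recursive Functions and Effective Computability," McGraw–Hill, New York.

VĪKSNA, J. (1996), Probabilistic limit identification up to "small" sets, *in* "Algorithmic Learning Theory (ALT '96)," Springer-Verlag, Berlin.
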